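\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bs}{{\bar s}}
\newcommand{\opt}{\mathrm{OPT}}

\title{With General Valuations, a Signalling Duopoly Can Lose\\ Almost All Welfare in Every Semi-Pure Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the signalling competition of Polevoy, Smorodinsky and Tennenholtz. Identical sellers commit to partitions of the $G$ variants of a good, each buyer selects a seller, and second price auctions follow. It is known that a duopoly may have an equilibrium with only a $1/G$ fraction of the monopoly's social welfare. However, the market that shows this also has an efficient equilibrium. We ask whether the loss can be unavoidable, and consider all subgame perfect equilibria in which buyers use pure strategies and sellers may randomize.

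For general nonnegative valuations we construct a market in which a monopolist is almost efficient, while every such equilibrium with two sellers retains an $O(\log^2 G/G)$ fraction of the monopoly's welfare. This is tight up to the factor $\log^2 G$. The construction uses values of exponentially different magnitudes. In contrast, if the positive values lie within a factor $M$ of each other, then $S$ sellers always have an equilibrium that retains a $1/(49SM)$ fraction. In particular, for binary valuations the guarantee of the best equilibrium is $\Theta(1/S)$, regardless of $G$.
\end{abstract}

\section{Introduction}

A market with both good and bad equilibria has a coordination problem, which a convention or a recommendation may solve. A market with only bad equilibria needs different rules. Thus, when competition is found to reduce social welfare, it matters which of the two is the case. The distinction is the one between the price of anarchy and the price of stability \cite{Anshelevich}.

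We examine this question for the \emph{signalling competition} of Polevoy, Smorodinsky and Tennenholtz \cite{PST}, a model of competing ad exchanges. Each of $S$ sellers holds a random variant of a good, such as a user impression, and commits to a partition of the $G$ possible variants. Each buyer then picks one seller, learns which element of that seller's partition contains the variant, and bids in a second price auction. An equilibrium is \emph{semi-pure} if the buyers do not randomize. For binary valuations, Polevoy et al.\ exhibit a semi-pure subgame perfect equilibrium of a duopoly whose welfare is $1/G$ times that of a monopoly.

In their example every variant has two interested buyers, who want nothing else, and both sellers disclose nothing. A seller who deviates is visited by just one buyer per element of his partition, and so earns nothing. The same punishment also sustains full disclosure, which is efficient. Hence the example leaves open whether competition is ever very harmful in its \emph{best} equilibrium. We are not aware of later work that addresses this.

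One might expect a good equilibrium always to exist. Buyers who lose their auctions are often indifferent among the sellers, and they are the ones who set the prices. They can therefore be used to reward a seller who discloses information. We confirm this for valuations of bounded spread. If all positive values lie within a factor $M$, then some semi-pure equilibrium has at least $1/(49SM)$ of the monopoly's welfare (Theorem~\ref{thm:lower}). For binary valuations the order $1/S$ cannot be improved.

Our main result is that this fails for general nonnegative valuations, and almost as badly as it could. There are markets in which a monopolist is almost efficient, two sellers could be almost efficient as well, and yet \emph{every} semi-pure equilibrium of the duopoly has an $O(\log^2G/G)$ fraction of the monopoly's welfare (Theorem~\ref{thm:upper}). No outcome of a duopoly has less than a $1/(2G)$ fraction. So the worst-case price of stability of a duopoly, over semi-pure equilibria, lies between $\Omega(G/\log^2G)$ and $2G$.

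The construction turns withholding information into a form of undercutting. One buyer, the \emph{whale}, slightly reduces the utility of the buyers who set prices, and they avoid the seller whom she visits. A seller can repel the whale by pooling valuable variants with the variant she wants, because this raises the price she pays. Each sale is worth much more to him than this small price change is to her, but repelling her is what brings him his revenue. The sellers therefore outdo each other in pooling until almost nothing is disclosed. The main work is to exclude all other equilibria. Sellers may randomize over arbitrary partitions and may leave buyers to each other, and the buyers' choice among their own equilibria can reward such arrangements. We rule these out by a weighted sum of the sellers' incentive constraints.

The single seller problem was studied by Ghosh et al.\ \cite{Ghosh}, Emek et al.\ \cite{Emek}, and Bro Miltersen and Sheffet \cite{BMS}. Even for general valuations, some revenue-maximizing scheme preserves half of the optimal welfare \cite{Ghosh,Emek}. Our example shows that no constant guarantee of this kind extends to the semi-pure equilibria of two sellers who use partitions. In other models of competitive disclosure the findings are more favorable. Troncoso-Valverde \cite{TV} gives conditions under which competing auctioneers release all information, and Banerjee et al.\ \cite{Banerjee} prove a constant price of anarchy for senders with independent qualities who compete to be selected. Large prices of stability are known for the revenue of one auctioneer served by several information providers \cite{FTW}, and for two sellers of complementary goods \cite{BBN}. In our setting the sellers offer identical goods and control nothing but information.

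We use the potential function of \cite{PST} and the undercutting logic of Bertrand competition. Theorem~\ref{thm:lower} also uses the submodularity argument of Vetta \cite{Vetta}, and the familiar device of raising revenue by merging variants in pairs \cite{Ghosh,DIR}.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:spe} describe the game and its equilibria. Section~\ref{sec:monopoly} introduces the market and analyzes it with one seller, and Section~\ref{sec:competition} analyzes it with two. Section~\ref{sec:versus} derives the upper and lower bounds on the best equilibrium, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

\subsection{Definitions}

There are finite sets $S$ of sellers, $B$ of buyers and $G$ of variants, and the same letters denote their sizes. Buyer $b$ has value $v_b^g\ge0$ for variant $g$, and not all values are zero. She \emph{values} $g$ if $v_b^g>0$. The valuations are \emph{binary} if all values are $0$ or $1$. For $X\subseteq G$ let $v_b(X)=\sum_{g\in X}v_b^g$.

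The sellers simultaneously choose partitions $\pi_s$ of $G$, whose elements we call \emph{blocks}. The buyers observe $\pi=(\pi_s)_{s\in S}$ and simultaneously choose one seller each. Each seller then draws a uniformly random variant, announces its block, and runs a second price auction in which the buyers bid their expected values. Apart from allowing non-binary values, this is the game of \cite{PST}.

We multiply all utilities by $G$ and call $v_b(X)$ the \emph{bid} of $b$ on the block $X$. Let $A_s$ be the set of buyers at seller $s$. The \emph{price} of $X\in\pi_s$ is the second highest bid on $X$ in $A_s$, or $0$ if $|A_s|<2$. The revenue $R_s$ of seller $s$ is the sum of the prices of his blocks. The utility of $b\in A_s$ is
\[
u_b=\sum_{X\in\pi_s}\Bigl(v_b(X)-\max_{c\in A_s\setminus\{b\}}v_c(X)\Bigr)^+,
\]
where an empty maximum is $0$. We call the term of $X$ her \emph{gain} on $X$.

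\subsection{Social Welfare}

For a set $A$ of buyers let $W(\pi_s,A)=\sum_{X\in\pi_s}\max_{b\in A}v_b(X)$, and write $W_s=W(\pi_s,A_s)$. The social welfare is the average value of an allocated good:
\[
SW=\frac1{SG}\sum_{s\in S}W_s .
\]
Let $\opt_S$ be its maximum over all choices of the $S$ sellers and of the buyers. The definitions give
\begin{equation}\label{eq:marginal}
W_s=R_s+\sum_{b\in A_s}u_b,
\qquad
u_b=W(\pi_s,A_s)-W(\pi_s,A_s\setminus\{b\})\quad(b\in A_s).
\end{equation}

\section{Semi-Pure Subgame Perfect Equilibria}\label{sec:spe}

A \emph{semi-pure subgame perfect equilibrium} (SPE) is a pair $(\sigma,f)$. The rule $f$ assigns to every tuple $\pi$ of partitions a pure Nash equilibrium of the buyers' subgame. The tuple $\sigma$ is a possibly mixed Nash equilibrium of the finite game that $f$ induces among the sellers. We write $SW(\sigma,f)$ for the expected welfare.

By \eqref{eq:marginal}, a buyer who changes seller changes her utility and $\sum_sW_s$ by the same amount. Thus $\sum_sW_s$ is a potential \cite{MS} for the subgame, as observed in \cite{PST}. Each of its maximizers is a pure Nash equilibrium, and so a semi-pure SPE always exists.

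\section{Social Welfare in a Monopoly}\label{sec:monopoly}

We now define the market. Let $n$ be a sufficiently large integer, and put
\[
L=\lceil2\log_2n\rceil,\quad
\kappa=\frac{L^2}{n},\quad
q=\frac1{2n+2},\quad
\delta=2^{-300n},\quad
\eps=\frac{q\delta}{310n+5}.
\]

\begin{example}\label{ex:market}
There are $n$ \emph{main} variants, $3n$ variants called \emph{tokens}, a special variant $y$, and \emph{dial} variants $z_1,\dots,z_{300n}$. The \emph{size} of $z_j$ is $2^{-j}$.

A \emph{house} is a pair of buyers with identical valuations. For each house there is one further variant, its \emph{anchor}, which its two members value at $\eps$ and nobody else values. The buyers are listed below, and all values not mentioned are zero.
\begin{itemize}
\item Each main variant has three \emph{ordinary} buyers, who value it at $1$. Each of the $3n$ ordinary buyers also has a token of her own, which she values at $\kappa+4\eps$.
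\item The \emph{whale} values $y$ at $3$ and every token at $\kappa+2\eps$.
\item Each token has two houses, whose members value it at $\kappa$.
\item There are two \emph{dial houses}, whose members value every $z_j$ at $2^{-j}$.
\item There are two houses of \emph{brokers}. A broker values $y$ at $2$, every main variant at $q$, and every $z_j$ at $q2^{-j}$.
\end{itemize}
There are $6n+4$ houses, so $B=15n+9$ and $G=310n+5$. Note that $\eps G=q\delta$.
\end{example}

Almost all the value lies in the main variants. The tokens make ordinary buyers avoid the whale. The brokers make the whale pay more when main or dial variants are pooled with $y$. The dial lets a seller adjust this payment in very small steps, and the anchors let him secure a member of every house.

The \emph{$y$-block} of a partition is the block containing $y$. Let $m_s$ be the number of main variants outside the $y$-block of $\pi_s$, and let $d_s$ be the total size of the dial variants outside it. For a block $X$, let $m(X)$ and $t(X)$ be its numbers of main variants and tokens, and let $d(X)$ be the total size of its dial variants.

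\begin{proposition}\label{prop:monopoly}
In Example~\ref{ex:market}, for any partition and any set of buyers at $s$,
\begin{equation}\label{eq:welfare}
W_s\le m_s+3L^2+5 .
\end{equation}
Both $\opt_2$ and the welfare of any revenue-maximizing monopolist lie between $n/G$ and $(n+3L^2+5)/G$.
\end{proposition}

\begin{proof}
A bid on the $y$-block $X$ is at most $3+\kappa t(X)+4\eps|X|$. A bid on any other block $X$ is at most $m(X)+d(X)+\kappa t(X)+4\eps|X|$. Summing gives \eqref{eq:welfare}, and hence the upper bounds.

A monopolist who discloses everything earns at least $1$ from each main variant. So an optimal partition has $W_1\ge R_1\ge n$. Two sellers obtain $W_1,W_2\ge n$ if both disclose everything and each receives an ordinary buyer of every main variant.
\end{proof}

\section{Social Welfare in a Competition}\label{sec:competition}

Throughout this section two sellers compete in the market of Example~\ref{ex:market}, and $\bs$ denotes the rival of $s$. By \eqref{eq:welfare}, our task is to bound $\E[m_s]$.

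The \emph{level} of $\pi_s$ is $x_s=m_s+d_s$. The possible levels are $0,\delta,2\delta,\dots,n+1-\delta$, and $m_s=\lfloor x_s\rfloor$. Apart from her anchor, a broker bids
\[
\beta(x_s)=2+q(n+1-\delta-x_s)\in[2,\tfrac52]
\]
on the $y$-block. Thus a lower level means more pooling and a higher bid against the whale.

A token is \emph{hidden} in a partition if its block contains $y$, a main variant, another token, or dial variants of total size greater than $\kappa$. Let $h_s$ be the number of tokens hidden in $\pi_s$.

\subsection{The buyers' subgame}

\begin{lemma}\label{lem:buyers}
Fix two partitions and a pure Nash equilibrium of the buyers in which the whale is at $s$.
\begin{enumerate}
\item[(a)] If an ordinary buyer at $s$ gains nothing on the block of her main variant, then her token is hidden in $\pi_\bs$.
\item[(b)] If $x_s<x_\bs$ and $h_s=0$, then either no broker is at $s$, or some token is valued by no buyer at $s$ except the whale.
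\end{enumerate}
\end{lemma}

\begin{proof}
(a) She can gain only on her token's block, and only if it differs from the block of her main variant. In that case she bids $\kappa+4\eps$ on it and the whale bids at least $\kappa+2\eps$. So her utility is at most $2\eps$. If her token is not hidden in $\pi_\bs$, then every buyer at $\bs$ bids at most $\kappa+\eps$ on its block. She would get at least $3\eps$ by moving, a contradiction.

(b) Suppose that neither alternative holds. The $y$-block of $\pi_s$ contains no token, so the whale gains at most $3-\beta(x_s)$ on it. The tokens lie in distinct blocks, and she gains at most $2\eps$ on each. Her utility is therefore at most $3-\beta(x_s)+6n\eps$.

At $\bs$ no other buyer bids more than $\beta(x_\bs)+\eps\le\beta(x_s)-q\delta+\eps$ on the $y$-block. Moving would raise her utility by at least $q\delta-(6n+1)\eps>0$, a contradiction.
\end{proof}

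\subsection{The sellers' revenue}

We apply an increasing affine transformation to the revenue, which does not affect equilibria. Define
\[
R_0=2+q(n+1-\delta)+3n\kappa,\qquad
\rho_s=\frac{R_s-R_0}{1-q},\qquad
r_s=\rho_s-d_s-\delta .
\]
We call $\rho_s$ the \emph{profit} of $s$. Roughly, $r_s$ is the part of it that comes from main variants.

For a level $x$, let $\tau_x$ be a partition of level $x$ whose $y$-block consists only of $y$, main variants and dial variants, and whose other blocks are singletons. These are the only deviations we need.

\begin{lemma}\label{lem:deviation}
If $\pi_s=\tau_x$, then $\rho_s\ge x-\lfloor x\rfloor$ in every pure Nash equilibrium of the buyers. If also $x<x_\bs$, then $\rho_s\ge x$.
\end{lemma}

\begin{proof}
If both members of a house were at $\bs$, they would tie on every block and have utility $0$. Either would gain $\eps$ on their anchor at $s$. Hence every house has a member at $s$.

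Consequently the price is at least $\beta(x)$ for the $y$-block, $q$ for a main singleton, $\kappa$ for a token, and $2^{-j}$ for a singleton $\{z_j\}$. These amounts sum to $R_0+(1-q)d_s$, which proves the first claim.

If $x<x_\bs$, the whale is at $\bs$ by Lemma~\ref{lem:buyers}(b). If two ordinary buyers of the same main variant were at $\bs$, one of them would gain nothing on its block. This contradicts Lemma~\ref{lem:buyers}(a), since $\tau_x$ hides no token. So at least two of the three are at $s$, and each main singleton has price $1$. This adds $(1-q)m_s$ to the bound on the revenue.
\end{proof}

The next lemma covers arbitrary partitions.

\begin{lemma}\label{lem:revenue}
For any two partitions and any pure Nash equilibrium of the buyers:
\begin{enumerate}
\item[(a)] $r_s\le m_s-\kappa h_s/2$.
\item[(b)] If the whale is at $s$, then $r_s\le h_\bs$.
\item[(c)] If the whale is at $s$ and $x_s<x_\bs$, then $r_s\le m_s-\kappa/2$.
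\end{enumerate}
\end{lemma}

In words, a seller can help his rival by hiding tokens, or by receiving the whale despite having the lower level. Both kinds of help cost him something, although the cost may be far smaller than the rival's benefit.

\begin{proof}
Keep the buyers where they are, and recompute the bids and prices with $\eps$ replaced by $0$. This changes $R_s$ by at most $4\eps G=4q\delta\le(1-q)\delta$, which the term $\delta$ in $r_s$ absorbs. All bids and prices below are the recomputed ones.

Give each block $X\in\pi_s$ the allowance
\[
T(X)=
\begin{cases}
2+qm(X)+qd(X)+\kappa t(X) & \text{if } y\in X,\\
qm(X)+d(X)+\kappa t(X)+(1-q)\one[m(X)\ge1] & \text{if } y\notin X.
\end{cases}
\]
If $k_s\le m_s$ is the number of blocks that contain a main variant and not $y$, then
\begin{equation}\label{eq:allowance}
\sum_{X\in\pi_s}T(X)=R_0+(1-q)(d_s+k_s).
\end{equation}

(a) We show that the price of each block is at most its allowance minus $\kappa/2$ for every hidden token in it. Note that a price never exceeds the highest bid of a buyer other than the whale.
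\begin{itemize}
\item Case 1: $y\in X$. Every bid other than the whale's is at most $T(X)-\kappa t(X)$.
\item Case 2: $y\notin X$ and $m(X)=0$. Here $T(X)=d(X)+\kappa t(X)$, and the price is at most $\max\{d(X),\kappa\min\{t(X),1\}\}\le T(X)$. If $X$ has hidden tokens, then $t(X)\ge2$ or $d(X)>\kappa$. In both cases the difference is at least $\kappa t(X)/2$.
\item Case 3: $y\notin X$ and $m(X)\ge1$. Here $T(X)\ge1+\kappa t(X)$. If $t(X)\le1$, at most one bid exceeds $1$, so the price is at most $1$. If $t(X)\ge2$, the price is at most $1+\kappa\le T(X)-\kappa t(X)/2$.
\end{itemize}
Summing and using \eqref{eq:allowance} gives (a).

(b) Call a block of Case 3 \emph{contested} if two ordinary buyers at $s$ have their main variants in it. On an uncontested block of Case 3, all bids but at most one are bounded by $qm(X)+d(X)+\kappa t(X)=T(X)-(1-q)$. Hence $r_s$ is at most the number of contested blocks.

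In the original game, each contested block contains the main variant of an ordinary buyer at $s$ who gains nothing on it. These buyers are distinct for distinct blocks, and by Lemma~\ref{lem:buyers}(a) their tokens are hidden in $\pi_\bs$. So there are at most $h_\bs$ contested blocks.

(c) If $h_s\ge1$, use (a). Otherwise apply Lemma~\ref{lem:buyers}(b). If no broker is at $s$, the $y$-block has price at most $1$ and allowance at least $2$. If some token is valued at $s$ only by the whale, its block $X$ has price at most $d(X)=T(X)-\kappa$. In either case the prices sum to at least $\kappa$ less than \eqref{eq:allowance}.
\end{proof}

\subsection{Equilibria}

The following lemma is the main step. It shows that mutual help cannot keep both sellers at high levels.

\begin{lemma}\label{lem:low}
In every semi-pure SPE, some seller chooses a level below $3$ with positive probability.
\end{lemma}

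\begin{proof}
Suppose that $x_1,x_2\ge3$ with probability $1$. All probabilities refer to equilibrium play, in which $\pi_1$ and $\pi_2$ are independent. Put
\[
p_s(x)=\Pr[x_s\ge x],\qquad P_s(x)=p_s(x)+\frac1n .
\]

\medskip\noindent\textbf{Step 1: the incentive constraints.}
Every partition $\pi_s$ in the support yields the equilibrium profit $U_s$. By Lemma~\ref{lem:deviation}, the deviation $\tau_2$ gives $U_s\ge2$. The deviation $\tau_{x_s-\delta}$ earns at least $x_s-\delta$ when $x_\bs\ge x_s$, and at least $d_s-\delta$ otherwise. So $U_s\ge d_s-\delta+m_sp_\bs(x_s)$. Since $d_s+\delta\le1$, we obtain
\begin{equation}\label{eq:incentive}
\E[r_s\mid\pi_s]\ge\max\{1,\ m_sp_\bs(x_s)-2\delta\}.
\end{equation}
Lemma~\ref{lem:revenue}(a) now implies $\kappa h_s/2<m_s$. Define
\[
a_s=\frac{r_s}{m_s-\kappa h_s/4},
\]
whose denominator lies between $m_s/2$ and $n$. Lemma~\ref{lem:revenue} gives
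\begin{align}
a_s&\le1 &&\text{always,}\label{eq:a1}\\
a_s&\le2h_\bs/m_s &&\text{if the whale is at $s$,}\label{eq:a2}\\
a_s&\le1-2^{-L} &&\text{if the whale is at $s$ and $x_s<x_\bs$.}\label{eq:a3}
\end{align}
For \eqref{eq:a3}, average parts (a) and (c) to get $r_s\le m_s-\kappa h_s/4-\kappa/4$, and use $\kappa/(4n)\ge n^{-2}\ge2^{-L}$.

Let $\alpha=\E[r_s\mid\pi_s]/m_s$. By \eqref{eq:incentive}, $\alpha\ge\max\{1/n,\ p_\bs(x_s)-\delta\}$. In particular $\alpha\ge P_\bs(x_s)/3$, as $\delta\le1/n$. Since $\E[a_s\mid\pi_s]\ge\alpha\bigl(1+\kappa h_s/(4m_s)\bigr)$,
\begin{equation}\label{eq:lowerA}
\E\bigl[a_s-\one[x_\bs\ge x_s]\bigm|\pi_s\bigr]
\ge\Bigl(\frac1n-p_\bs(x_s)\Bigr)^++\frac{\kappa h_sP_\bs(x_s)}{12m_s}-\delta .
\end{equation}

\medskip\noindent\textbf{Step 2: a weighted bound for each outcome.}
Let $\lambda=144L/\kappa=144n/L$. For levels $x\ge3$ define
\[
\phi(x)=\lfloor x\rfloor^{-L}\prod_{s=1,2}\bigl(P_s(x)P_s(x+\delta)\bigr)^\lambda .
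\]
Every factor is positive and nonincreasing in $x$. For levels $x,x'\ge3$ define
\[
K(x,x')=
\begin{cases}
2\phi(x') & \text{if } x'>x,\\
4\phi(x) & \text{if } x'<x \text{ and } \phi(x')<2^L\phi(x),\\
0 & \text{otherwise.}
\end{cases}
\]
Let $\mathcal T$ be the event that $x_1=x_2$ and $h_1=h_2=0$. We claim that every outcome in the support satisfies
\begin{equation}\label{eq:pointwise}
\sum_s\phi(x_s)\bigl(a_s-\one[x_\bs\ge x_s]\bigr)
\le\sum_s\frac{h_s}{m_s}K(x_s,x_\bs)-\phi(x_1)\one[\mathcal T].
\end{equation}
By symmetry assume $x_1\le x_2$, and write $\phi_s=\phi(x_s)$.
\begin{itemize}
\item Case 1: $x_1=x_2$. Both terms on the left are nonpositive by \eqref{eq:a1}. On $\mathcal T$, the term of the whale's seller is at most $-\phi_1$ by \eqref{eq:a2}.
\item Case 2: $x_1<x_2$ and the whale is at seller $2$. By \eqref{eq:a1} and \eqref{eq:a2}, the left side is at most $2\phi_2h_1/m_2\le(h_1/m_1)K(x_1,x_2)$.
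\item Case 3: $x_1<x_2$ and the whale is at seller $1$. The left side is at most $\phi_2-\phi_1(1-a_1)$. If $\phi_1\ge2^L\phi_2$, this is nonpositive by \eqref{eq:a3}. Otherwise $(m_2/m_1)^L\le\phi_1/\phi_2<2^L$, so $m_2<2m_1$. Since $\phi_1\ge\phi_2$ and $a_1\le1$,
\[
\phi_2-\phi_1(1-a_1)\le\phi_2a_1\le\frac{2\phi_2h_2}{m_1}\le\frac{h_2}{m_2}K(x_2,x_1).
\]
\end{itemize}
This proves \eqref{eq:pointwise}.

\medskip\noindent\textbf{Step 3: averaging over the rival.}
Fix a level $x\ge3$ and write $P=P_\bs$. For $x'>x$ we have $\phi(x')\le\phi(x)\bigl(P(x'+\delta)/P(x+\delta)\bigr)^\lambda$. The level $x'$ has probability $P(x')-P(x'+\delta)$. Bounding a lower Riemann sum by its integral,
\[
\E\bigl[\phi(x_\bs)\one[x_\bs>x]\bigr]
\le\phi(x)\int_0^{P(x+\delta)}\Bigl(\frac{u}{P(x+\delta)}\Bigr)^\lambda du
\le\frac{\phi(x)P(x)}{\lambda}.
\]
Next let $x'$ be the lowest level in $[3,x)$ with $\phi(x')<2^L\phi(x)$, if there is one. Then $(P(x')/P(x))^\lambda<2^L$. As $L\le\lambda$,
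\[
\Pr[x'\le x_\bs<x]=P(x')-P(x)\le(2^{L/\lambda}-1)P(x)\le\frac L\lambda P(x).
\]
Together these bounds give
\begin{equation}\label{eq:kernel}
\E[K(x,x_\bs)]\le\frac{2+4L}{\lambda}\phi(x)P_\bs(x)\le\frac{\kappa}{24}\phi(x)P_\bs(x).
\end{equation}

Take expectations in \eqref{eq:pointwise}. Bound the left side from below by \eqref{eq:lowerA} and the right side from above by \eqref{eq:kernel}. This yields
\[
\sum_s\E\Bigl[\phi(x_s)\Bigl(\bigl(\tfrac1n-p_\bs(x_s)\bigr)^++\frac{\kappa h_sP_\bs(x_s)}{24m_s}\Bigr)\Bigr]
+\E\bigl[\phi(x_1)\one[\mathcal T]\bigr]\le2\delta\max\phi .
\]
Each $P_s$ takes values in $[1/n,1+1/n]$. Hence
\[
\log_2\frac{\max\phi}{\min\phi}\le4\lambda\log_2(n+1)+L\log_2n\le(288+o(1))n .
\]
As $\delta=2^{-300n}$, we have $2\delta\max\phi/\min\phi\le n^{-6}$ for large $n$. Also $\kappa P_\bs(x_s)/m_s\ge n^{-3}$. Dividing by $\min\phi$, we conclude that
\begin{equation}\label{eq:small}
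\sum_s\E\Bigl[\bigl(\tfrac1n-p_\bs(x_s)\bigr)^+\Bigr]+\frac{\E[h_1+h_2]}{24n^3}+\Pr[\mathcal T]\le n^{-6}.
\end{equation}

\medskip\noindent\textbf{Step 4: the contradiction.}
Inequality \eqref{eq:small} has two consequences:
\begin{align}
\Pr[x_1=x_2]&\le\Pr[\mathcal T]+\E[h_1+h_2]\le24n^{-3},\label{eq:ties}\\
\Pr\bigl[p_\bs(x_s)\le\tfrac1{2n}\bigr]&\le2n^{-5}\le\tfrac1{4n}\qquad(s=1,2).\label{eq:top}
\end{align}
Let $x^*$ be the highest level at which both $p_1$ and $p_2$ exceed $1/(2n)$. It exists because level $3$ qualifies. For one seller, say seller $2$, we have $p_2(x^*+\delta)\le1/(2n)$. So $x_1>x^*$ implies $p_2(x_1)\le1/(2n)$, and \eqref{eq:top} gives $p_1(x^*+\delta)\le1/(4n)$. The same argument with the sellers exchanged now gives $p_2(x^*+\delta)\le1/(4n)$.

Thus each seller chooses level $x^*$ with probability at least $1/(4n)$, and $\Pr[x_1=x_2]\ge1/(16n^2)$. For large $n$ this contradicts \eqref{eq:ties}.
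\end{proof}

\begin{theorem}\label{thm:competition}
With two sellers, every semi-pure SPE of Example~\ref{ex:market} satisfies
\[
SW(\sigma,f)\le\frac{3L^2+5\ln n+11}{G}.
\]
\end{theorem}

\begin{proof}
Let $U_s$ be the equilibrium profit of $s$. By Lemma~\ref{lem:revenue}(a), $U_s\le x+\delta$ for every level $x$ that $s$ uses. By Lemma~\ref{lem:deviation},
\begin{equation}\label{eq:tail}
U_s\ge j\Pr[x_\bs>j]\qquad(j=1,\dots,n).
\end{equation}
Lemma~\ref{lem:low} allows us to assume that seller $1$ uses a level below $3$, so $U_1\le3$. Then \eqref{eq:tail} gives $\Pr[x_2>4]\le3/4$. Hence seller $2$ uses a level of at most $4$, and $U_2\le5$.

Applying \eqref{eq:tail} again, $\Pr[m_s>j]\le5/j$ for both sellers. Therefore
\[
\E[m_s]\le1+\sum_{j=1}^{n-1}\frac5j\le6+5\ln n,
\]
and \eqref{eq:welfare} completes the proof.
\end{proof}

\section{Monopoly versus Competition}\label{sec:versus}

We now compare the best equilibrium of a competition with a monopoly. Throughout, $\hat\pi$ is an arbitrary revenue-maximizing partition of a single seller, and $SW(\hat\pi)$ is its welfare.

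\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for infinitely many $G$, there is a market with $G$ variants, fewer than $G$ buyers and nonnegative valuations in which every semi-pure SPE with two sellers satisfies
\[
\frac{SW(\sigma,f)}{SW(\hat\pi)}\le\frac{C\log^2G}{G}
\qquad\text{and}\qquad
\frac{SW(\sigma,f)}{\opt_2}\le\frac{C\log^2G}{G}.
\]
In every market with two sellers, both ratios are at least $1/(2G)$.
\end{theorem}

In words, a second seller can destroy almost all the welfare, whichever semi-pure equilibrium is played. The second inequality shows that the cause is not the division of the buyers between two auctions.

\begin{proof}
Take Example~\ref{ex:market}. By Proposition~\ref{prop:monopoly} and Theorem~\ref{thm:competition}, both ratios are at most $(3L^2+5\ln n+11)/n$, where $G=310n+5$ and $L=O(\log n)$.

For the last claim let $v^*$ be the largest value. A buyer with this value visits some seller $s$, who then has $W_s\ge v^*$. So $SW(\sigma,f)\ge v^*/(2G)$, while both denominators are at most $v^*$.
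\end{proof}

\subsection{Lower Bound}

Example~\ref{ex:market} uses values of very different magnitudes. We now show that an unbounded spread is necessary.

\begin{theorem}\label{thm:lower}
Suppose that the largest value is at most $M$ times the smallest positive value. Then for every $S\ge2$ there is a semi-pure SPE with
\[
\frac{SW(\sigma,f)}{SW(\hat\pi)}\ge\frac1{49SM}.
\]
For every $S\ge2$ there are binary valuations for which this ratio is at most $2/S$ in every outcome.
\end{theorem}

Scale the values so that the positive ones lie in $[1,M]$. For each $\pi$, let $f(\pi)$ maximize $\sum_sW_s$ and, subject to this, the number of buyers at seller $1$. Let $\sigma$ be any Nash equilibrium of the induced game of the sellers. By Section~\ref{sec:spe}, $(\sigma,f)$ is a semi-pure SPE.

Write $\overline W=\E[\sum_sW_s]$ for its expected total welfare, and let $W_{-1}=\sum_{s\ne1}W_s$. Call a singleton block $\{g\}$ of seller $1$ \emph{vacant} if some buyer values $g$ but no buyer at seller $1$ does.

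\begin{lemma}\label{lem:charge}
Suppose that the buyers follow $f$.
\begin{enumerate}
\item[(a)] For every $\pi$, at most $W_{-1}$ buyers are away from seller $1$, and at most $W_{-1}$ of his singletons are vacant.
\item[(b)] For every partition $\tau$, we have $\E\bigl[R_1(\tau,\pi_{-1})+W_{-1}(\tau,\pi_{-1})\bigr]\le2\overline W$, where $\pi$ is drawn from $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A buyer who is away has positive utility, since otherwise moving her to seller $1$ would not lower the potential. So she is the unique highest bidder on some block, with a bid of at least $1$. This gives the first bound.

Assign each vacant singleton to a buyer who values it. By moving to seller $1$ she would gain at least $1$ on each singleton assigned to her. Hence the number of vacant singletons is at most the total utility of the buyers who are away, which is at most $W_{-1}$.

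(b) Let $A_s$ and $A_s'$ be the buyers at $s\ne1$ under $\pi$ and under $(\tau,\pi_{-1})$, respectively. Comparing block by block,
\[
W(\pi_s,A_s')\le W(\pi_s,A_s)+\sum_{b\in A_s'\setminus A_s}\bigl(W(\pi_s,A_s\cup\{b\})-W(\pi_s,A_s)\bigr).
\]
The term of $b$ is the utility she would get under $\pi$ by moving to $s$, so it is at most $u_b(\pi)$. Summing over $s\ne1$ gives $W_{-1}(\tau,\pi_{-1})\le W_{-1}(\pi)+\sum_sW_s(\pi)$. Since $\sigma$ is an equilibrium, $\E[R_1(\tau,\pi_{-1})]\le\E[R_1(\pi)]\le\E[W_1(\pi)]$. Adding the two bounds proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p^1$ be the number of variants that somebody values, and let $k$ be the largest number of variants valued by one buyer. That buyer always visits some seller, so $\overline W\ge k\ge1$.

Join each buyer to the variants she values, and take a maximum matching in this bipartite graph, of size $\nu$. Consider a partition that groups the matched variants into $\lfloor\nu/2\rfloor$ pairs. Each pair has price at least $1$, unless one of its two matched buyers is away. By Lemma~\ref{lem:charge}, $\lfloor\nu/2\rfloor\le2\overline W$, and so
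\begin{equation}\label{eq:matching}
\nu\le4\overline W+1\le5\overline W.
\end{equation}

By K\H{o}nig's theorem there are sets $B_0\subseteq B$ and $G_0\subseteq G$ that together meet every edge, with $|B_0|+|G_0|=\nu$. Let $H$ be the set of valued variants outside $G_0$. Only buyers in $B_0$ value them, and $|H|\ge p^1-|G_0|$.

Build a random partition in rounds. While at least $5k$ variants of $H$ remain, remove two of them uniformly at random. Toss a fair coin to make them either one block or two singletons. The number $N$ of rounds is fixed, and $N\ge(|H|-5k)/2$. Partition all other variants arbitrarily.

Fix $A\subseteq B_0$. A round \emph{succeeds} for $A$ if it creates a singleton that no member of $A$ values, or a pair on which two members of $A$ have positive bids. We claim that, given the past, a round succeeds with probability at least $2/5$. If no member of $A$ values the first variant drawn, one side of the coin succeeds. Otherwise choose $c\in A$ who values it. She values the second variant with probability at most $(k-1)/(5k-1)\le1/5$. If she does not, then either another member of $A$ values it or none does, and again one side of the coin succeeds. This proves the claim.

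The number $Z_A$ of successes therefore satisfies $\E[2^{-Z_A}]\le(4/5)^N$. Summing over $A$, some outcome $\tau$ has $\sum_{A\subseteq B_0}2^{-Z_A}\le2^{|B_0|}(4/5)^N$. Since $\log_2(5/4)>0.32$, this $\tau$ satisfies
\[
Z_A\ge0.32N-|B_0|\ge0.16p^1-0.8k-\nu\qquad\text{for all }A\subseteq B_0 .
\]

Let seller $1$ deviate to $\tau$, and let $A$ be the set of members of $B_0$ who visit him. Each success for $A$ supplies a vacant singleton or a block of price at least $1$. So $Z_A\le R_1+W_{-1}$ by Lemma~\ref{lem:charge}(a). Lemma~\ref{lem:charge}(b) and \eqref{eq:matching} now give
\[
0.16p^1\le2\overline W+0.8k+\nu\le7.8\overline W .
\]
Hence $SW(\sigma,f)=\overline W/(SG)\ge p^1/(49SG)$. As $SW(\hat\pi)\le Mp^1/G$, the first claim follows.

For the second claim take the $G\times G$ identity matrix with $G\ge S$ even. By pairing the variants a monopolist earns $G/2$, so $SW(\hat\pi)\ge1/2$. With $S$ sellers each buyer contributes at most $1$ to $\sum_sW_s$, so the welfare is at most $1/S$.
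\end{proof}

\section{Conclusion}\label{sec:conclusion}

With binary valuations and a fixed number of sellers, an unbounded loss from signalling competition is a coordination failure: some equilibrium keeps a constant fraction of the monopoly's welfare. With general valuations, two sellers can lose a factor of $\Omega(G/\log^2G)$ in all their semi-pure equilibria, which is close to the largest loss possible in any outcome.

Our example is for two sellers and for buyers who use pure strategies, and its values span an exponential range. We leave open whether the same loss relative to $\opt_S$ can be forced with more sellers or with buyers who randomize. We also leave open whether a polynomial range of values suffices. By Theorem~\ref{thm:lower}, a range of $\Omega(G/\log^2G)$ is necessary.

\end{document}
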